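\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\bX}{\bm{X}}
\newcommand{\bG}{\bm{G}}
\newcommand{\uG}{\underline{\bm{G}}}
\newcommand{\uY}{\underline{\bm{Y}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fa}{\mathsf{a}}
\newcommand{\fb}{\mathsf{b}}
\newcommand{\fC}{\mathsf{C}}
\newcommand{\fL}{\mathsf{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\psd}{\mathbb{S}_+}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
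\DeclareMathOperator{\MMSE}{\mathsf{MMSE}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Second-Order Formulas for the Mutual Information in\\ Community Detection with Covariates and Multiple Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider community detection from node covariates and several degree-balanced stochastic block models on the same $n$ nodes. As the degree $d$ diverges, the per-node mutual information is known to converge to the limit of a Gaussian model. We determine the next term, which has order $1/\sqrt d$. The resulting formula involves only a low-dimensional estimation problem in Gaussian noise and allows arbitrary coupling matrices. Its error is $O(1/d+1/\sqrt n)$ uniformly across phase transitions, and neither term can be improved. For almost every level of Gaussian side information the error is $O(1/d)$, so the total mutual information of dense networks is determined up to a bounded number of nats. We also obtain a convergence rate for the MMSE matrix and show how the new term selects its limit at a discontinuous phase transition.
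\end{abstract}

\section{Introduction}

In community detection one infers hidden node labels from the connections between the nodes. The standard model is the stochastic block model (SBM) \cite{holland}. The mutual information between the labels and the data governs how accurately the labels can be estimated.

Mayya and Reeves \cite{MR} studied an SBM with $k$ communities, node covariates and $L$ networks. Their main theorem bounds the limit superior of the per-node mutual information by the minimum of a potential $\cF$. It assumes that every degree diverges and that every coupling matrix is definite. Later work showed that the bound is tight \cite{BR} and found the limit for indefinite matrices \cite{Reeves}. These results replace the networks by Gaussian matrices, so they do not describe the effect of the degree $d$. Combining them gives at best an error of order $d^{-1/2}+n^{-1/5}$.

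This paper gives an expansion that goes one order further. We obtain:
\begin{enumerate}
\item a two-sided formula with an explicit degree correction and error $O(d^{-1}+n^{-1/2})$, valid for every $n$, every $L$ and all symmetric coupling matrices, together with examples in which each error term is attained;
\item the smaller error $O(d^{-1})$ for almost every level of Gaussian side information; and
\item a rate of convergence for the MMSE matrix, and a rule for its limit where several phases coexist.
\end{enumerate}
The model and earlier work are reviewed in Section~\ref{sec:background}, the results are stated in Section~\ref{sec:theory}, and examples are in Section~\ref{sec:examples}. The proofs occupy Sections~\ref{sec:proof} and~\ref{sec:rest}.

\textit{Notation}: The sets of symmetric and of positive semi-definite $(k-1)\times(k-1)$ matrices are $\mathbb S$ and $\psd$, ordered by $\preceq$. For vectors, matrices and tensors, $U\cdot V$ is the entrywise inner product and $\|\cdot\|$ is the associated norm. Logarithms are natural.

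\section{Problem Formulation and Related Work}\label{sec:background}

\subsection{Node labels and covariate information}

We use the model of \cite{MR}. The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d. The covariate $Y_i$ is arbitrary. The label $X_i$ takes the values $\mu_1,\dots,\mu_k\in\mathbb R^{k-1}$ with probabilities $p_1,\dots,p_k$, and is whitened so that $\E X_i=0$ and $\E X_iX_i^T=I$. Each node also has a Gaussian covariate
\[
\tilde Y_i=S^{1/2}X_i+\xi_i ,
\]
where $S\in\psd$ may be zero and the $\xi_i$ are independent standard Gaussian vectors. We write $\bX$ for all the labels and $\uY$ for all the covariates. The single-node problem is described by
\[
\cI(S)=I(X_1;Y_1,\tilde Y_1),\qquad M(S)=\E\cov(X_1\mid Y_1,\tilde Y_1),\qquad \hat X_i(S)=\E[X_i\mid Y_i,\tilde Y_i].
\]

\subsection{Correlated networks}

The networks are $\uG=(\bG_1,\dots,\bG_L)$. Given the labels and covariates, their entries are independent with
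\begin{equation}\label{eq:model}
G^\ell_{ij}\sim\mathrm{Ber}\Big(\frac{d_\ell}{n}+\frac{\sqrt{d_\ell(1-d_\ell/n)}}{n}\,X_i^TR_\ell X_j\Big),\qquad i<j.
\end{equation}
The degrees $d_\ell\in(0,n)$ and coupling matrices $R_\ell\in\mathbb S$ are known, and are such that these probabilities lie in $[0,1]$. The degrees enter our formulas through
\[
\kappa_\ell=\frac{1-2d_\ell/n}{\sqrt{d_\ell(1-d_\ell/n)}},\qquad
\bar\kappa=\max_\ell|\kappa_\ell|\,\|R_\ell\|,\qquad
\delta=\bar\kappa+\frac1{\sqrt n}.
\]
Put $d=\min_\ell d_\ell(1-d_\ell/n)$. Then $\kappa_\ell^2+4/n\le1/d$, so $\delta=O(d^{-1/2})$ for bounded coupling matrices.

\subsection{Multivariate performance metric}

Estimation error is measured by the MMSE matrix of \cite{RMV},
\[
\MMSE(\bX\mid\uY,\uG)=\frac1n\sum_{i=1}^n\E\cov(X_i\mid\uY,\uG).
\]
The function $S\mapsto\frac1nI(\bX;\uY,\uG)$ is concave, and its gradient is half of this matrix; see \cite{RPD} and \cite[Section~2]{Reeves}. In particular $\cI$ is concave and $\nabla\cI=M/2$.

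\subsection{Relation to prior work}

For diverging degrees, the usual analysis of the SBM compares it with a spiked Gaussian matrix \cite{DAM,KXZ,LM,RMV,MR}. The comparison has an error of order $d^{-1/2}$ per node. An error of the same order appears in the direct treatment of two communities in \cite{BCM}. Our correction term identifies this error.

For the Gaussian model, Barbier and Reeves \cite{BR} proved that the bound of \cite{MR} is tight. Reeves \cite[Theorem~1]{Reeves} treated arbitrary coupling matrices with error $O(n^{-1/5})$. General tensor models are treated in \cite{CX,CMX,RR}. Sharper estimates are known in rank one \cite{EK,EKJ}. In particular, El Alaoui, Krzakala and Jordan \cite{EKJ} computed the $1/n$ correction for the spiked Wigner model at points where the limit is twice differentiable, below the threshold or for asymmetric priors. Their result is the closest precedent for Theorem~\ref{thm:regular}. Limits and thresholds for other multilayer models appear in \cite{MN,YLS,GHL}. For bounded degrees, see \cite{CKPZ,DM}, where the formulas involve probability measures in place of matrices.

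Our proofs build on several known ideas. The potential $\cF_0$ below is a form of the Hopf formula of \cite{Reeves,CMX}. The argument in \cite{CMX} uses joint concavity of the mutual information in the signal-to-noise ratios, and Kireeva and Mourrat \cite{KM} showed that this property fails for non-Gaussian channels. We show that an elliptic inequality survives and that it suffices. The lower bound uses the cavity method \cite{ASS,Talagrand,LM}, Lindeberg's replacement argument, and Gaussian side information to control overlaps \cite{Barbier}. What is new there is that all errors are bounded by the posterior variance of the overlap and not by its square root. No concentration of the free energy is needed.

\section{Formulas for Mutual Information and MMSE}\label{sec:theory}

\subsection{Two-sided bounds on the mutual information}

We need only the following normalization.

\begin{assumption}[Bounded Parameters]\label{as:B}
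For some $B\ge1$, we have $\max_a\|\mu_a\|\le B$ and $\sum_\ell\|R_\ell\|^2\le B^2$.
\end{assumption}

Let $\cU=\{U\in\psd:U\preceq I\}$, and write
\[
\cA(V)=\sum_{\ell=1}^LR_\ell VR_\ell,\qquad \fa(V)=V\cdot\cA(V),\qquad S_U=S+\cA(I-U).
\]
The quadratic form $\fa$ need not be positive. The potential of \cite{MR} is $\cF(U)=\cI(S_U)+\frac14\fa(U)$. We define
\begin{align*}
\rho(U)&=\|U-M(S_U)\|,\\
\cF_0(U)&=\cF(U)-\tfrac14\fa\big(U-M(S_U)\big),\\
\cT_\ell(U)&=\tfrac1{12}\,\E\Big[\big(\hat X_1(S_U)^TR_\ell\hat X_2(S_U)\big)^3-\big(X_1^TR_\ell X_2\big)^3\Big].
\end{align*}
The degree correction is $\cT=\sum_\ell\kappa_\ell\cT_\ell$, and the corrected potential is $\cG=\cF_0+\cT$. The following is our main result. It is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:B}, there is a constant $C$ depending only on $(k,B)$ such that
\[
\min_{U\in\cU}\big\{\cG(U)+\rho(U)^2\big\}-C\Big(\delta^2+\frac1{\sqrt n}\Big)
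\;\le\;\frac1nI(\bX;\uY,\uG)\;\le\;\min_{U\in\cU}\cG(U)+C\delta^2 .
\]
In particular, $\frac1nI(\bX;\uY,\uG)=\min_\cU\cG+O(d^{-1}+n^{-1/2})$.
\end{theorem}

Call $U\in\cU$ a \emph{fixed point} if $\rho(U)=0$. Fixed points exist by Brouwer's theorem. Let $\Phi=\Phi(S)$ be the minimum of $\cF$ over the fixed points, and let $\cU^*$ be the set of fixed points that attain it. We say that \emph{the model is fixed} when only $n$ and the degrees vary.

\begin{corollary}\label{cor:exp}
Under Assumption~\ref{as:B}, $\Phi=\min_\cU\cF_0$ and $|\frac1nI(\bX;\uY,\uG)-\Phi|\le C\delta$, with $C=C(k,B)$. If the model is fixed and $\delta\to0$, then
\[
\frac1nI(\bX;\uY,\uG)=\Phi+\min_{U\in\cU^*}\sum_{\ell=1}^L\kappa_\ell\cT_\ell(U)+o(\delta)+O(n^{-1/2}).
\]
\end{corollary}

If each $R_\ell$ is definite, then $\fa\ge0$ and $\cF_0\le\cF$, so $\Phi=\min_\cU\cF$. Thus the first statement contains \cite[Theorem~1]{MR} and its converse. When $1\ll d\ll n$, the second statement gives the exact term of order $d^{-1/2}$ for every fixed model, including models at a phase transition.

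\subsection{Regular points and phase coexistence}

Call $S$ \emph{regular} if $S\succ0$, the set $\cU^*$ is a single point $U^*$, and the derivative of $U\mapsto U-M(S_U)$ at $U^*$ is invertible on $\mathbb S$. At such points the term $n^{-1/2}$ disappears.

\begin{theorem}\label{thm:regular}
Fix the law of $(X_1,Y_1)$ and the matrices $R_\ell$. Lebesgue-almost every $S\in\psd$ is regular. For each regular $S$ there is a constant $C$, independent of $n$ and the degrees, such that
\[
\Big|\frac1nI(\bX;\uY,\uG)-\cF(U^*)-\sum_{\ell=1}^L\kappa_\ell\cT_\ell(U^*)\Big|\le C\delta^2 .
\]
\end{theorem}

For example, if the edge densities $\nu_\ell=d_\ell/n\in(0,1)$ are fixed, then
\[
I(\bX;\uY,\uG)=n\,\cF(U^*)+\sqrt n\,\sum_{\ell=1}^L\frac{1-2\nu_\ell}{\sqrt{\nu_\ell(1-\nu_\ell)}}\,\cT_\ell(U^*)+O(1).
\]
In contrast, the term $n^{-1/2}$ in Theorem~\ref{thm:main} is needed when phases coexist.

\begin{theorem}\label{thm:coex}
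Let the model be fixed, with $S\succ0$ and at least two points in $\cU^*$. Let $d_\ell=n/2$ for all $\ell$, so that $\min_\cU\cG=\Phi$. Then there are $c,C>0$ such that, for large $n$,
\[
c\sqrt n\le n\Phi-I(\bX;\uY,\uG)\le C\sqrt n .
\]
\end{theorem}

\subsection{Analysis of the MMSE matrix}

In the Gaussian model, the MMSE matrix is known to converge when $S\succ0$ and the optimizer is unique \cite[Theorem~2]{Reeves}. The next result gives a rate for networks. It also covers points with several optimizers, where the leading-order formula does not determine the limit.

\begin{theorem}\label{thm:mmse}
Let the model be fixed, with $S\succ0$.
\begin{enumerate}
\item[(a)] If $S$ is regular, then $\|\MMSE(\bX\mid\uY,\uG)-U^*\|=O(\delta)$.
\item[(b)] Let $d_\ell=c_\ell\bar d$ with fixed $c_\ell>0$, where $\bar d\to\infty$ and $\bar d/n\to0$. If $\sum_\ell c_\ell^{-1/2}\cT_\ell$ has a unique minimizer $U^\circ$ on $\cU^*$, then $\MMSE(\bX\mid\uY,\uG)\to U^\circ$.
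\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:examples}

In the first two examples $k=2$, $L=1$, $R_1=r$ is a nonzero scalar, and the $Y_i$ are constant. Put $\gamma=\E X_1^3$. Then $X_1^2=1+\gamma X_1$ and $\gamma^2=1/(p_1p_2)-4$.

\subsection{The dependence on the degree is optimal}

Let $S=0$, $|r|B^2<1$ and $1\ll d\ll n$. Let $\bX'$ be an independent copy of $\bX$. By the second moment bound, the relative entropy of $\bG_1$ with respect to the Erd\H{o}s--R\'enyi law of density $d_1/n$ is at most
\[
\log\E\prod_{i<j}\Big(1+\frac{r^2}nX_iX_jX_i'X_j'\Big)\le\log\E\exp\Big(\frac{r^2}{2n}\Big(\sum_iX_iX_i'\Big)^2\Big),
\]
which is bounded by Hoeffding's inequality. Hence \eqref{eq:series} and \eqref{eq:free} below give
\[
\frac1nI(\bX;\bG_1)=\frac{r^2}4-\frac{\kappa_1r^3\gamma^2}{12}+\frac{\kappa_1^2r^4(\E X_1^4)^2}{24}+O\Big(|\kappa_1|^3+\frac1n\Big).
\]
In particular $\Phi=r^2/4$. For $p_1\ne p_2$, the bound $C\delta$ in Corollary~\ref{cor:exp} has the right order. For $p_1=p_2$ we have $\cT=0$, and the term $\delta^2$ in Theorem~\ref{thm:main} has the right order.

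\subsection{Coexistence occurs}

Let $p_1p_2<1/6$, the range in which a discontinuous transition is known at $S=0$ \cite{CLM,LM}. We check that Theorem~\ref{thm:coex} applies for some $r$ and some $S>0$. The function $q=1-M$ satisfies $q(0)=0$ and, by \eqref{eq:filter} below,
\[
q'(h)=\E\big(1+\gamma\hat X_1(h)-\hat X_1(h)^2\big)^2=1+(\gamma^2-2)h+o(h)\qquad(h\to0).
\]
Since $\gamma^2>2$ and $q$ is bounded, we can choose $r$ with $\sup_hq(h)/h<r^{-2}<\sup_hq'(h)$. Then $\Sigma(h)=h-r^2q(h)$ lies between two positive multiples of $h$ and is not monotone. Every fixed point satisfies $\Sigma(S_U)=S$.

Suppose that $\cU^*$ were a single point $U^*$ for each $S>0$. It is then the unique minimizer of $\cF_0+\rho^2$ (Section~\ref{sec:cor}), so $S\mapsto S_{U^*}$ is continuous. This map is a right inverse of $\Sigma$ and takes $(0,\infty)$ onto itself. Hence $\Sigma$ is injective, a contradiction.

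\subsection{Many sparse networks}

The constant in Theorem~\ref{thm:main} does not depend on $L$, so no individual degree has to diverge. For any $k$ and any covariates, take $R_\ell=R/\sqrt L$ and a common degree $d_1\le n/2$. The error in Theorem~\ref{thm:main} is then $O((Ld_1)^{-1}+n^{-1/2})$, even if $d_1\to0$.

\section{Conclusion}

The first effect of a finite degree on the mutual information is a cubic functional of the single-node posterior mean. Adding it to the Gaussian potential gives a formula whose uniform error has the optimal order (Theorems~\ref{thm:main} and~\ref{thm:coex}). The formula is more accurate at regular points (Theorem~\ref{thm:regular}), and the correction decides between coexisting phases (Theorem~\ref{thm:mmse}).

For a fixed number of networks of bounded degree, the formula is an approximation and not the exact limit. We have not identified the coefficient of $\sqrt n$ in Theorem~\ref{thm:coex}, and Theorems~\ref{thm:regular}--\ref{thm:mmse} do not cover singular $S$.

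\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

In this section $C$ and the constants in $O(\cdot)$ depend only on $(k,B)$, and $\eta_0\in(0,1)$ is a small constant of the same kind. We may assume $\delta\le\eta_0/2$. Otherwise the theorem follows from $0\le\frac1nI(\bX;\uY,\uG)\le\log k$ and $|\cG|+\rho^2\le C(1+\delta)$.

\subsection{Preliminaries}

\paragraph{Posterior averages.}
We write $\av\cdot$ for the posterior average given all the data in the model at hand, and $x,x^1,x^2,x^3$ for independent posterior samples of the labels. Put $\bar x=\av x$ and $\tilde x=x-\bar x$. Covariances are taken under the posterior, and $\fC$ is the covariance matrix of $x$ viewed as one long vector. Suppose that the data include $y=\sqrt r\,V+\xi$, where $V$ is a function of the labels and $\xi$ is independent standard Gaussian noise. For a function $w$ of the labels and a smooth $\varphi$, we have the standard identities
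\begin{equation}\label{eq:filter}
\nabla_y\av w=\sqrt r\,\cov(w,V),\qquad
\frac{\dd}{\dd r}\E\varphi(\av w)=\frac12\E\big[\varphi''(\av w)\|\cov(w,V)\|^2\big].
\end{equation}
The first follows from Bayes' rule. The second is It\^o's formula for the filtering equation $\dd\av w=\cov(w,V)\cdot\dd W_r$, where $W$ is the innovation Brownian motion.

\paragraph{The single-node problem.}
For a function $g$ of three labels, let $g[H]$ be the expected value of $g$ at three posterior samples in the single-node problem with $S=H$. The map $H\mapsto g[H]$ is $C\|g\|_\infty$-Lipschitz on $\psd$ and smooth in the interior. Indeed, given $(X_1,Y_1)$, the $k$ Gaussian log-likelihoods form a Gaussian vector whose mean and covariance are linear in $H$. The posterior is a function of this vector with uniformly bounded derivatives of each order, so Gaussian integration by parts gives the claim.

The bilinear form $\fb(T,T')=\sum_\ell\kappa_\ell\,T\cdot R_\ell^{\otimes3}T'$ on $3$-tensors has norm $O(\bar\kappa)$. Put
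\[
\psi(H)=\tfrac12\tr H-\cI(H),\quad q(H)=I-M(H),\quad T(H)=\E\hat X_1(H)^{\otimes3},\quad\Theta(H)=\fb(T(H),T(H)).
\]
Then $\psi$ is convex, $\nabla\psi=q/2$, and $q(H)=\E\hat X_1\hat X_1^T\in\cU$. The maps $q$ and $T$ are $C$-Lipschitz. The function $\Theta$ is bounded by $C\bar\kappa$ and is $C\bar\kappa$-Lipschitz. For $Q\in\psd$, put $H_Q=S+\cA(Q)$ and
\begin{gather*}
\varrho(Q)=\|Q-q(H_Q)\|,\qquad \cB_0(Q)=\psi(H_Q)-\tfrac14\fa(Q),\qquad\cP_0(Q)=\cB_0(Q)+\tfrac14\fa\big(Q-q(H_Q)\big),\\
\cB(Q)=\cB_0(Q)-\tfrac1{12}\Theta(H_Q),\qquad\cP(Q)=\cP_0(Q)-\tfrac1{12}\Theta(H_Q).
\end{gather*}
Expanding $\fa(I-Q)$ shows that, for $Q\in\cU$,
\begin{equation}\label{eq:dict}
\rho(I-Q)=\varrho(Q),\quad\cG(I-Q)=c_0-\cP(Q),\quad
c_0=\tfrac12\tr S+\tfrac14\fa(I)-\tfrac1{12}\sum_\ell\kappa_\ell\E(X_1^TR_\ell X_2)^3 .
\end{equation}

\paragraph{A family of edge channels.}
We will vary the number of nodes while keeping each $\kappa_\ell$ fixed. For $\tau>0$, the \emph{reference law} of network $\ell$ is the law of the centered random variable $\epsilon$ supported on the two roots of
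\[
\epsilon^2=\kappa_\ell\epsilon+\tau .
\]
Expectation under reference laws is written $\E_0$. An \emph{edge} $e=(\ell,i,j)$ \emph{of strength} $\tau$ is an observation with density $1+\epsilon w_e$ with respect to this law, where $w_e=X_i^TR_\ell X_j$. For $\tau=1/n$ this is exactly \eqref{eq:model}, with $\epsilon=(G^\ell_{ij}-d_\ell/n)/\sqrt{d_\ell(1-d_\ell/n)}$.

Let $r_\ell=\|R_\ell\|$, and let $\eta$ satisfy $\bar\kappa+\sqrt\tau\le\eta\le\eta_0$. All inputs $w$ below satisfy $|w|\le B^2r_\ell$. Since $|\epsilon|\le|\kappa_\ell|+\sqrt\tau$, we have $|\epsilon w|\le C\eta\le1/2$. Define
\[
K_e(w)=\E_0[(1+\epsilon w)\log(1+\epsilon w)].
\]

\begin{lemma}\label{lem:edge}
(a) Both $K_e(w)/\tau$ and $\partial_\tau K_e(w)$ equal $\frac12w^2-\frac16\kappa_\ell w^3+O(\eta^2r_\ell^2)$.

(b) Given any data, the mutual information between two new observations of edges $e$ and $e'$, possibly with $e=e'$, is
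\[
\tfrac12\big(1+O(\eta^2)\big)K_e''(\av{w_e})\,K_{e'}''(\av{w_{e'}})\,\cov(w_e,w_{e'})^2 .
\]
\end{lemma}

\begin{proof}
The moments $m_j=\E_0\epsilon^j$ satisfy $m_1=0$, $m_2=\tau$ and $m_j=\kappa_\ell m_{j-1}+\tau m_{j-2}$. Thus $m_3=\kappa_\ell\tau$, and $m_j$ is a polynomial in $(\kappa_\ell,\tau)$ with nonnegative coefficients and degree at most $j/2$ in $\tau$. Hence $|m_j|/\tau$ and $|\partial_\tau m_j|$ are at most $j(|\kappa_\ell|+\sqrt\tau)^{j-2}$. Part (a) follows from
\begin{equation}\label{eq:series}
K_e(w)=\sum_{j\ge2}\frac{(-w)^jm_j}{j(j-1)} .
\end{equation}
In (b), the joint law has density $1+z$ with respect to the product of its marginals, where
\[
z=\frac{\epsilon\epsilon'\cov(w_e,w_{e'})}{(1+\epsilon\av{w_e})(1+\epsilon'\av{w_{e'}})}=O(\eta^2).
\]
Now use $(1+z)\log(1+z)-z=\frac12z^2(1+O(|z|))$ and $K_e''(w)=\E_0[\epsilon^2/(1+\epsilon w)]$.
\end{proof}

\paragraph{Free energy.}
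Consider $m$ nodes with their covariates and any collection of edges. Let $\cD$ be the relative entropy of the law of the edges given the covariates, taken with respect to the product of the reference laws and averaged over the covariates. By the chain rule, a further edge $e$ increases $\cD$ by $\E K_e(\av{w_e})$. The second difference of $\cD$ in two further edges is the expectation of the quantity in Lemma~\ref{lem:edge}(b). The \emph{free energy} is
\begin{equation}\label{eq:free}
m\psi(S)+\cD=\frac m2\tr S+\sum_e\E K_e(w_e)-I(\text{labels};\text{data}).
\end{equation}
Its gradient in $S$ is $\frac12\sum_i\E\bar x_i\bar x_i^T$. For $S\succ0$, its second derivative in a direction $D\in\mathbb S$ is
\begin{equation}\label{eq:hess}
\frac12\E\Big\langle\Big(\sum_i(\tilde x^1_i)^TD\tilde x_i^2\Big)^2\Big\rangle\le\frac12\|D\|^2\,\E\|\fC\|^2 ;
\end{equation}
see, for example, the proof of \cite[Lemma~3.2]{CX}. For $D=I$ it equals $\frac12\E\|\fC\|^2$.

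Let $\Lambda_m(\tau,S)$ be the free energy when every edge is observed once, and abbreviate $\Lambda_n=\Lambda_n(1/n,S)$. By \eqref{eq:free} and Lemma~\ref{lem:edge}(a),
\begin{equation}\label{eq:IL}
\tfrac1nI(\bX;\uY,\uG)=c_0-\tfrac1n\Lambda_n+O(\delta^2).
\end{equation}

\subsection{The upper bound}

By \eqref{eq:dict} and \eqref{eq:IL}, the next lemma gives the upper bound in Theorem~\ref{thm:main}.

\begin{lemma}[Approximate Tangent Inequality]\label{lem:tangent}
For every $Q\in\psd$, we have $\frac1n\Lambda_n\ge\cP(Q)-C\delta^2$. Here $C$ may also depend on an upper bound for $\|Q\|$.
\end{lemma}

\begin{proof}
Let $\Delta=\cA(Q)\succeq0$. Take $n$ nodes, and observe each edge of strength $1/n$ an independent Poisson$(1-s)$ number of times. In addition to the covariates, observe $\sqrt r\,V+\xi$ with $V=(\Delta^{1/2}X_i)_{i\le n}$. This amounts to replacing $S$ by $S+r\Delta$. Let $nf(s,r)$ be the free energy averaged over the Poisson counts. We work on the triangle
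\[
\Omega=\{(s,r):0\le s\le1,\ |r-s|\le s/2\}.
\]
The function $f$ is smooth for $r>0$. It is $C$-Lipschitz on $\Omega$, because
\[
nf_s=-\sum_e\E K_e(\av{w_e}),\qquad nf_r=\tfrac12\E\|\av V\|^2 .
\]

\emph{Step 1: the endpoints.} At $s=1$ there are no edges, so $f(1,r)=\psi(S+r\Delta)$. With $H=H_Q$, Lemma~\ref{lem:edge}(a) gives
\begin{equation}\label{eq:end1}
(f-f_r-f_s)(1,1)=\psi(H)-\tfrac12\Delta\cdot q(H)+\tfrac14\fa(q(H))-\tfrac1{12}\Theta(H)+O(\delta^2)=\cP(Q)+O(\delta^2).
\end{equation}
At $(0,0)$, replace the Poisson$(1)$ counts by $1$, one edge at a time. By Lemma~\ref{lem:edge}(b), the second differences of $\cD$ in one count are $O(r_\ell^4/n^2)$. The mean count is unchanged, so each replacement costs $O(r_\ell^4/n^2)$. Therefore
\begin{equation}\label{eq:end0}
nf(0,0)=\Lambda_n+O(1).
\end{equation}

\emph{Step 2: an elliptic inequality.} Let $W$ be the vector with entries $K_e''(\av{w_e})^{1/2}w_e$. Lemma~\ref{lem:edge}(b) and \eqref{eq:filter} give
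\[
2nf_{ss}=(1+O(\delta^2))\,\E\|\cov(W)\|^2,\quad 2nf_{sr}=-\E\|\cov(W,V)\|^2,\quad2nf_{rr}=\E\|\cov(V)\|^2 .
\]
In terms of centered posterior samples, the Cauchy--Schwarz inequality gives
\[
\|\cov(W,V)\|^2=\av{(\tilde W^1\cdot\tilde W^2)(\tilde V^1\cdot\tilde V^2)}\le\|\cov(W)\|\,\|\cov(V)\| .
\]
Hence $f_{ss},f_{rr}\ge0$ and $f_{sr}^2\le(1+\beta)f_{ss}f_{rr}$, with $\beta=C\delta^2$. It follows that
\[
\cL f\ge0,\qquad\text{where }\cL=(1+\beta)s^2\partial_s^2+2sr\,\partial_s\partial_r+r^2\partial_r^2 .
\]

\emph{Step 3: the maximum principle.} Define
\[
\bar f(s,r)=f(0,0)+s\big(f(1,1)-f(0,0)\big)+f_r(1,1)(r-s)+C_1\frac{(r-s)^2}s-5C_1\beta\,s\log s .
\]
This function extends continuously to $\Omega$. For a large constant $C_1$ we have $f\le\bar f$ on the boundary of $\Omega$. On $s=1$ this holds because $q$ is Lipschitz. On $|r-s|=s/2$ it holds because $f$ is Lipschitz and the fourth term equals $C_1s/4$. In the interior, $r<3s/2$ gives
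\[
\cL\bar f=2C_1\beta r^2/s-5C_1\beta(1+\beta)s<0 .
\]
The coefficient matrix of $\cL$ is positive semi-definite, so $f-\bar f$ has no interior maximum. Thus $f\le\bar f$ on $\Omega$, with equality at $(1,1)$. Differentiating along the diagonal at that point yields
\[
(f_s+f_r)(1,1)\ge f(1,1)-f(0,0)-5C_1\beta .
\]
Together with \eqref{eq:end1} and \eqref{eq:end0}, this proves the lemma.
\end{proof}

\subsection{Cavity estimates}

Now let the number of nodes $N$ be Poisson with mean $\lambda$, observe every edge once, and put $\Lambda(\lambda,\tau,S)=\E\Lambda_N(\tau,S)$.

The difference $\Lambda_{m+1}-\Lambda_m-\psi(S)$ is the conditional relative entropy of the edges at a new node given all other data. It is nondecreasing in $m$, since both more edges and more conditioning increase relative entropy. So $m\mapsto\Lambda_m(\tau,S)$ is convex, and Jensen's inequality gives
\begin{equation}\label{eq:depoisson}
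\Lambda_n(1/n,S)\le\Lambda(n,1/n,S).
\end{equation}

For the rest of this subsection, assume that
\[
t:=\lambda\tau\le1,\qquad\eta:=\bar\kappa+\lambda^{-1/2}\le\eta_0,\qquad S\succeq sI\ \text{ for some }s\in(0,1].
\]
Define
\begin{gather*}
Q(x,x')=\frac1\lambda\sum_{i\le N}x_i(x_i')^T,\qquad Q_{12}=Q(x^1,x^2),\qquad T_{123}=\frac1\lambda\sum_{i\le N}x^1_i\otimes x_i^2\otimes x_i^3,\\
\bar Q=\av{Q_{12}}\succeq0,\qquad\theta=\av{\|Q_{12}-\bar Q\|^2},\qquad H=S+t\cA(\bar Q).
\end{gather*}
The matrices $\bar Q$ and $H$ are random, and we never need them to concentrate. All errors will be bounded in terms of
\[
\cE=\bar\kappa^2+\frac1{\lambda s}+\frac1{\lambda^2}\,\partial_u^2\Lambda(\lambda,\tau,S+uI)\big|_{u=0}.
\]
Note that $\eta^2\le2\cE$, and that the last term of $\cE$ equals $\E\|\fC\|^2/(2\lambda^2)$.

\begin{lemma}\label{lem:thermal}
We have $\E\theta\le C\cE$.
\end{lemma}

\begin{proof}
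Independence of the samples gives
\begin{equation}\label{eq:theta}
\theta=\av{\|Q(\tilde x^1,\tilde x^2)\|^2}+2\av{\|Q(\tilde x,\bar x)\|^2}.
\end{equation}
The first term is $\lambda^{-2}\sum_{i,j}(\tr\cov(x_i,x_j))^2\le k\lambda^{-2}\|\fC\|^2$. Each entry of $\lambda Q(\tilde x,\bar x)$ has the form $v\cdot\tilde x$, where $v=J\bar x$ for a fixed matrix $J$ of operator norm at most one.

Split the Gaussian covariates into two independent channels with matrices $S-sI$ and $sI$. Write the second as $y=\sqrt s\,\bX+\xi$, viewing $\bX$ as a long vector. By \eqref{eq:filter}, $\nabla_yv=\sqrt s\,J\fC$. The quantity $(v\cdot y-\operatorname{div}_yv)/\sqrt s$ is a function of the data, so its mean-squared error as an estimate of $v\cdot\bX$ is at least that of the posterior mean. Hence
\[
\E\av{(v\cdot\tilde x)^2}\le\frac1s\,\E(v\cdot\xi-\operatorname{div}_yv)^2
=\frac1s\,\E\big[\|v\|^2+\tr((\nabla_yv)^2)\big]\le\frac{B^2\lambda}s+\E\|\fC\|^2 .
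\]
The equality is the second-order Stein identity \cite{BZ}, obtained by integrating by parts twice in $\xi$.
\end{proof}

Next, fix the data of the $N$ nodes and add a new node, with its covariates and its edges $e=(\ell,j)$ to the old nodes $j\le N$. We allow any of the new edges to be replaced by the Gaussian observation $\sqrt\tau\,w_e+\xi_e$, whose reference law is standard Gaussian. We also allow one new edge to be omitted. Let $\av\cdot_+$ be the resulting posterior average over $(z,x)$, where $z$ is the new label. Let $\E'$ be the expectation over the new data given the old data.

\begin{lemma}[Adding a Node]\label{lem:node}
Suppose $N\le2\lambda$. For all functions $F=F(x^1,x^2,x^3)$ and $g=g(z^1,z^2,z^3)$ with $|g|\le1$,
\[
\big|\E'\av{Fg}_+-\av F\,g[H]\big|\le C\av{F^2}^{1/2}\big(\eta+\sqrt\theta\big).
\]
\end{lemma}

\begin{proof}
Condition on the covariates of the new node, and let $\pi$ be the law of its label given them. Let $\fL_{z,x}$ be the likelihood ratio of the new edges with inputs $z^TR_\ell x_j$. This also makes sense for $x=\bar x$. Put
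\[
Z=\sum_z\pi_z\av{\fL_{z,x}},\qquad\bar Z=\sum_z\pi_z\fL_{z,\bar x},\qquad v(z,x)=\big(\sqrt\tau\,z^TR_\ell x_j\big)_{\ell,j}.
\]
Then $\|v(z,x)\|\le C$ and
\begin{equation}\label{eq:gram}
v(z,x)\cdot v(z',x')=t\,z^T\cA(Q(x,x'))z' .
\end{equation}
For each fixed real $p$, one edge contributes a factor of at most $\exp(C_p\tau w^2)$ to $\E_0\fL_{z,x}^p$. So the variables $\fL_{z,x}$ have bounded positive and negative moments of each fixed order. By Jensen's inequality, so do $Z$ and $\bar Z$.

After averaging over the new edges, the law of three samples $(z^\alpha,x^\alpha)$ from $\av\cdot_+$ has density
\[
h=\E_0\Big[Z^{-2}\prod_{\alpha=1}^3\fL_{z^\alpha,x^\alpha}\Big]
\]
with respect to independent samples from $\pi$ and $\av\cdot$. We approximate $h$ in three steps.

\emph{Step 1: replace $Z$ by $\bar Z$.} Multiplying over the edges gives
\[
\E_0\fL_{z,x}\fL_{z,x'}=\exp\big(v(z,x)\cdot v(z,x')\big)+O(\tau).
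\]
By \eqref{eq:gram}, the exponential is a smooth function of $Q(x,x')$. Both $Q(x^1,x^2)$ and $Q(x,\bar x)$ have posterior mean $\bar Q$ and posterior variance at most $\theta$. Expanding the square and applying Taylor's theorem at $\bar Q$, we get $\E_0(\av{\fL_{z,x}}-\fL_{z,\bar x})^2\le C(\theta+\tau)$. The same bound holds for $\E_0(Z-\bar Z)^2$. By H\"older's inequality, replacing $Z$ by $\bar Z$ changes $h$ by $O(\eta+\sqrt\theta)$.

\emph{Step 2: make every edge Gaussian.} The likelihood factor of an edge $e$ is $1+y(w)$, where $y(w)=\epsilon w$ for a binary edge and $y(w)=\exp(\sqrt\tau w\xi-\tau w^2/2)-1$ for a Gaussian one. The integrand is the integrand without $e$, multiplied by
\[
\Big(1+\sum_z\varpi_z\,y(z^TR_\ell\bar x_j)\Big)^{-2}\prod_{\alpha=1}^3\big(1+y((z^\alpha)^TR_\ell x_j^\alpha)\big),
\]
where $\varpi$ is a probability vector determined by the other edges. Expand this factor to second order in the variables $y$. In both cases $\E_0y(w)=0$ and $\E_0y(w)y(w')=\tau ww'+O(\tau^2r_\ell^4)$. The remainder has expectation $O(\tau\eta r_\ell^2)$ in the binary case, because $|y|\le C\eta$. It has expectation $O(\tau^{3/2}r_\ell^3)$ in the Gaussian case.

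The integrand without $e$ has bounded expectation. So switching one edge costs $O(\tau\eta r_\ell^2)$, and restoring an omitted edge costs $O(\tau)$. The total cost is $O(\eta)$.

\emph{Step 3: replace each $x^\alpha$ by $\bar x$.} Write $v^\alpha=v(z^\alpha,x^\alpha)$ and $\bar v_z=v(z,\bar x)$. By a Gaussian change of measure, the expression obtained in Step 2 equals
\[
\exp\Big(\sum_{\alpha<\alpha'}v^\alpha\cdot v^{\alpha'}\Big)\,
\E_0\Big[\Big(\sum_z\pi_z\exp\Big(\bar v_z\cdot\xi-\tfrac12\|\bar v_z\|^2+\sum_\alpha\bar v_z\cdot v^\alpha\Big)\Big)^{-2}\Big].
\]
Let $h_0(z^1,z^2,z^3)$ be its value at $x^1=x^2=x^3=\bar x$. By \eqref{eq:gram}, this substitution changes each exponent by at most $C\zeta$, where
\[
\zeta=\sum_{\alpha<\alpha'}\|Q(x^\alpha,x^{\alpha'})-\bar Q\|+\sum_\alpha\|Q(\tilde x^\alpha,\bar x)\| .
\]
Here $\zeta\le C$ and $\av{\zeta^2}\le C\theta$. Since $h_0\le C$, we conclude that $|h-h_0|\le C(\eta+\sqrt\theta+\zeta)$.

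Finally, $h_0$ is the density of three posterior samples when the new node observes $v(z,\bar x)+\xi$. By \eqref{eq:gram}, this is a Gaussian channel with matrix $t\cA(\bar Q)=H-S$. Integrating $gh_0$ against $\pi^{\otimes3}$ and averaging over $\pi$ therefore gives $g[H]$. The lemma follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Derivatives of the Free Energy]\label{lem:deriv}
We have $\nabla_S\Lambda=\frac\lambda2\E\bar Q$ and
\begin{align}
\E\|\bar Q-q(H)\|^2&\le C\cE,\label{eq:fp}\\
\lambda^{-2}\partial_\tau\Lambda&=\E\big[\tfrac14\fa(\bar Q)-\tfrac1{12}\Theta(H)\big]+O(\cE),\label{eq:dtau}\\
\partial_\lambda\Lambda&\le\E\big[\psi(H)-\tfrac t6\Theta(H)\big]+C\cE.\label{eq:dlam}
\end{align}
\end{lemma}

\begin{proof}
The formula for $\nabla_S\Lambda$ was noted after \eqref{eq:free}. Wherever we use Lemma~\ref{lem:node}, the quantities being compared differ by at most $C(1+N/\lambda)^2$. The event $N>2\lambda$ therefore contributes $O(1/\lambda)$.

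\emph{Proof of \eqref{eq:fp}.} Let $|g|\le1$, and put $A_g=\lambda^{-1}\sum_ig(x^1_i,x_i^2,x_i^3)$. For a square matrix $Q$, let $Q_+$ be the nearest point of $\psd$, and let $\varphi(Q)=g[S+t\cA(Q_+)]$. Then $\varphi$ is $C$-Lipschitz and $\varphi(\bar Q)=g[H]$. Put $F=A_g-\varphi(Q_{12})$ and $\sigma^2=\E\av{F^2}$.

Use exchangeability of the nodes and the Poisson identity $\E[Nf(N)]=\lambda\E f(N+1)$. Including one more node in the sums defining $F$ changes it by $O(1/\lambda)$. Thus Lemmas~\ref{lem:thermal} and~\ref{lem:node} give
\[
\E\av{FA_g}=\E\av{F\,g(z^1,z^2,z^3)}_++O(1/\lambda)=\E[\av F\varphi(\bar Q)]+O\big(\sigma\sqrt\cE+1/\lambda\big).
\]
Subtract $\E\av{F\varphi(Q_{12})}$ and use $\E\av{(\varphi(\bar Q)-\varphi(Q_{12}))^2}\le C\cE$. This gives $\sigma^2\le C(\sigma\sqrt\cE+\cE)$, so $\sigma^2\le C\cE$. Hence $\E\av{(A_g-g[H])^2}\le C\cE$. Applying this to the entries of $z^1(z^2)^T$ gives \eqref{eq:fp} by Jensen's inequality. Applying it to the entries of $z^1\otimes z^2\otimes z^3$ gives
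\begin{equation}\label{eq:T}
\E\av{\|T_{123}-T(H)\|^2}\le C\cE .
\end{equation}

\emph{Proof of \eqref{eq:dtau}.} Let $\av\cdot_e$ and $\var_e$ refer to the posterior with $e$ omitted. Differentiating in the strength of each edge separately gives
\[
\partial_\tau\Lambda=\E\sum_e(\partial_\tau K_e)(\av{w_e}_e).
\]
By Bayes' rule, $\av{w_e}-\av{w_e}_e=\epsilon\var_e(w_e)/(1+\epsilon\av{w_e}_e)$. Given the other data, this has mean zero and variance $O(\tau r_\ell^4)$. Lemma~\ref{lem:edge}(a) and Taylor's theorem now give
\begin{align*}
\partial_\tau\Lambda&=\E\sum_e\Big(\tfrac12\av{w_e}^2-\tfrac16\kappa_\ell\av{w_e}^3\Big)+O(\lambda^2\eta^2)\\
&=\lambda^2\,\E\big\langle\tfrac14\fa(Q_{12})-\tfrac1{12}\fb(T_{123},T_{123})\big\rangle+O(\lambda^2\eta^2).
\end{align*}
In the second line we added the terms with $i=j$, which contribute $O(\lambda)$. Since $\fa$ is quadratic, $\av{\fa(Q_{12})}=\fa(\bar Q)+O(\theta)$. By \eqref{eq:T}, $\E\av{\fb(T_{123},T_{123})}=\E\Theta(H)+O(\bar\kappa\sqrt\cE)$. As $\bar\kappa\le\sqrt\cE$, this proves \eqref{eq:dtau}.

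\emph{Proof of \eqref{eq:dlam}.} In the notation of Lemma~\ref{lem:node}, with all new edges binary,
\[
\partial_\lambda\Lambda=\E[\Lambda_{N+1}-\Lambda_N]=\psi(S)+\E\,\E_0[Z\log Z].
\]
Make the new edges Gaussian one at a time. When treating $e=(\ell,j)$, let $\av\cdot_+$ be the current posterior with $e$ omitted. The binary edge contributes $\E'K_e(\av{w_e}_+)$ to the relative entropy. The Gaussian edge contributes at least $\frac\tau2\E'\av{w_e}_+^2$, because a law with mean $b$ has relative entropy at least $b^2/2$ with respect to the standard Gaussian. By Lemma~\ref{lem:edge}(a), the first contribution exceeds the second by at most
\[
-\tfrac16\tau\kappa_\ell\,\E'\av{w_e}_+^3+C\tau\eta^2r_\ell^2 .
\]
Applying Lemma~\ref{lem:node} to the entries of $x_j^1\otimes x_j^2\otimes x_j^3$ and $z^1\otimes z^2\otimes z^3$ gives
\[
\E'\av{w_e}_+^3=T(H)\cdot R_\ell^{\otimes3}\bar x_j^{\otimes3}+O\big(r_\ell^3(\eta+\sqrt\theta)\big).
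\]
The total excess is therefore at most $-\frac t6\fb(T(H),\av{T_{123}})+C(\eta^2+\theta)$. By \eqref{eq:T}, its expectation is at most $-\frac t6\E\Theta(H)+C\cE$.

It remains to treat the case in which all new edges are Gaussian. Write
\[
\E_0[Z\log Z]=\E_0[Z\log(Z/\bar Z)]+\E_0[Z\log\bar Z].
\]
Relative entropy is jointly convex and is bounded by the $\chi^2$-divergence. So the first term is at most
\[
\sum_z\pi_z\big\langle\exp\big(v(z,\tilde x^1)\cdot v(z,\tilde x^2)\big)-1\big\rangle\le C\theta .
\]
Here we used that the exponent is bounded and centered, and has variance $O(\theta)$ by \eqref{eq:theta} and \eqref{eq:gram}. The second term equals
\[
\sum_z\pi_z\Big\langle\E_0\log\sum_{z'}\pi_{z'}\exp\Big(\bar v_{z'}\cdot\xi-\tfrac12\|\bar v_{z'}\|^2+\bar v_{z'}\cdot\bar v_z+\bar v_{z'}\cdot v(z,\tilde x)\Big)\Big\rangle .
\]
The logarithm has bounded Hessian in the $k$ numbers $\bar v_{z'}\cdot v(z,\tilde x)$, which are centered and have variance $O(\theta)$. So the second term is $\E_0[\bar Z\log\bar Z]+O(\theta)$. Averaging over the covariates of the new node,
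\[
\E'\,\E_0[\bar Z\log\bar Z]=\tfrac12\tr(H-S)-\big(\cI(H)-\cI(S)\big)=\psi(H)-\psi(S).
\]
Lemma~\ref{lem:thermal} now gives \eqref{eq:dlam}.
\end{proof}

\subsection{The lower bound}

We first record a deterministic inequality. For $Q\in\psd$, let $Q'=q(H_Q)\in\cU$. Then
\begin{equation}\label{eq:shift}
\cB(Q)\le\cP(Q')-\varrho(Q')^2+C\big(\varrho(Q)^2+\bar\kappa^2\big).
\end{equation}
Indeed, the segment from $Q$ to $Q'$ has length $\varrho(Q)$. Since $\varrho$ is Lipschitz, $\varrho\le C\varrho(Q)$ on this segment. Because $\nabla\cB_0(Q)=\frac12\cA(q(H_Q)-Q)$, the function $\cB_0$ changes by $O(\varrho(Q)^2)$ along it. The term with $\Theta$ changes by $O(\bar\kappa\varrho(Q))$, and $\cP(Q')-\cB(Q')=O(\varrho(Q')^2)$. This proves \eqref{eq:shift}.

Let $S\in\psd$ be arbitrary, and put $\cP^*=\max_\cU(\cP-\varrho^2)$. This quantity is $C$-Lipschitz in $S$. Let $\lambda_0=4/\eta_0^2$, so that $\lambda_0\le n$. For $\lambda\ge\lambda_0$ and $0\le u\le1$, set $\Gamma(\lambda,u)=\Lambda(\lambda,1/\lambda,S+uI)$.

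For $u>0$, apply Lemma~\ref{lem:deriv} at $S+uI$ with $t=1$ and $s=u$. By \eqref{eq:dtau} and \eqref{eq:dlam}, we have $\partial_\lambda\Gamma\le\E\cB(\bar Q)+C\cE$, where $\cB$ is evaluated at $S+uI$. Then \eqref{eq:shift} and \eqref{eq:fp} give
\[
\partial_\lambda\Gamma\le\cP^*+C\Big(u+\bar\kappa^2+\frac1{\lambda u}+\frac{\partial_u^2\Gamma}{\lambda^2}\Big).
\]
Define $\bar\Gamma(\lambda)=\int_1^2\Gamma(\lambda,y/\sqrt\lambda)\,\dd y$. Since $0\le\partial_u\Gamma\le C\lambda$, we have $\int_1^2(\partial_u^2\Gamma)(\lambda,y/\sqrt\lambda)\,\dd y\le C\lambda^{3/2}$, and
\[
\bar\Gamma'(\lambda)\le\int_1^2(\partial_\lambda\Gamma)(\lambda,y/\sqrt\lambda)\,\dd y\le\cP^*+C\big(\bar\kappa^2+\lambda^{-1/2}\big).
\]
Also $\bar\Gamma(\lambda_0)\le\lambda_0\psi(S)+C\le\lambda_0\cP^*+C$. Integrating from $\lambda_0$ to $n$ and using \eqref{eq:depoisson}, we obtain
\[
\Lambda_n\le\Gamma(n,0)\le\bar\Gamma(n)\le n\cP^*+C\big(n\bar\kappa^2+\sqrt n\big).
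\]
By \eqref{eq:dict} and \eqref{eq:IL}, this is the lower bound in Theorem~\ref{thm:main}.\qed

\section{Proofs of the Remaining Results}\label{sec:rest}

Write $i_n(S)=\frac1nI(\bX;\uY,\uG)$.

\subsection{Proof of Corollary~\ref{cor:exp}}\label{sec:cor}

Apply Theorem~\ref{thm:main} with $d_\ell=n/2$, so that $\cG=\cF_0$, and let $n\to\infty$. This gives $\min_\cU(\cF_0+\rho^2)\le\min_\cU\cF_0$. Hence every minimizer of $\cF_0+\rho^2$ is a fixed point and minimizes $\cF_0$. Since $\cF_0=\cF$ at fixed points, both minima equal $\Phi$, and $\cU^*$ is the set of minimizers of $\cF_0+\rho^2$.

Now let the degrees be general. Since $|\cT|\le C\delta$, Theorem~\ref{thm:main} gives $|i_n(S)-\Phi|\le C\delta$ when $\delta\le1$. The bound is trivial when $\delta>1$.

For the expansion, the upper bound follows by evaluating $\cG$ on $\cU^*$. For the lower bound, let $U_n$ minimize $\cG+\rho^2$. Then $(\cF_0+\rho^2)(U_n)\le\Phi+C\delta$, so the distance from $U_n$ to $\cU^*$ tends to zero by compactness. As $\cT$ is $C\delta$-Lipschitz,
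\[
(\cG+\rho^2)(U_n)\ge\Phi+\cT(U_n)\ge\Phi+\min_{\cU^*}\cT-o(\delta).
\]
This completes the proof.\qed

\medskip
We note two consequences for any $U\in\cU^*$. Taking $d_\ell=n/2$ and $n\to\infty$ in Lemma~\ref{lem:tangent} gives
\begin{equation}\label{eq:global}
\cP_0(Q)\le\cP_0(I-U)\qquad\text{for all }Q\in\psd .
\end{equation}
Evaluating $\cF_0(U)$ with $S$ replaced by $S+D\succeq0$ gives
\begin{equation}\label{eq:super}
\Phi(S+D)\le\Phi(S)+\tfrac12U\cdot D+C\|D\|^2 .
\end{equation}
From now on, the constants $c,C>0$ may depend on the fixed model, but not on $n$ or the degrees.

\subsection{Proof of Theorems~\ref{thm:regular} and~\ref{thm:mmse}(a)}

The function $\Phi$ is a limit of concave functions, so it is differentiable almost everywhere. At a point of differentiability, \eqref{eq:super} forces $\cU^*=\{2\nabla\Phi(S)\}$. By Sard's theorem, almost every $S$ is also a regular value of the map $H\mapsto H-\cA(q(H))$ on positive definite matrices. This map sends $S_{U^*}$ to $S$. Let $q'$ be the derivative of $q$ at $S_{U^*}$. Then $\mathrm{Id}-\cA\circ q'$ is invertible, and hence so is $\mathrm{Id}-q'\circ\cA$. The latter is the derivative of $U\mapsto U-M(S_U)$ at $U^*$. Thus almost every $S$ is regular.

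Now fix a regular $S$. Put $Q^*=I-U^*$, $H^*=H_{Q^*}$ and
\[
\omega(H)=\psi(H)-\psi(H^*)-\tfrac12Q^*\cdot(H-H^*).
\]
The function $\omega$ is convex, has a Lipschitz gradient, and vanishes together with its gradient at $H^*$.

\begin{lemma}\label{lem:growth}
Let $t\in[0,1]$ and $Q\in\psd$, and put $V=Q-Q^*$ and $H=H^*+t\cA(V)$. Then
\[
\omega(H)-\tfrac t4\fa(V)\le-c\|V\|^2+C\|Q-q(H)\|^2 .
\]
\end{lemma}

\begin{proof}
We have $(\cF_0+\rho^2)(U)\ge\Phi+c\|U-U^*\|^2$ on $\cU$. Near $U^*$ this follows from $\cF_0\ge\Phi$ and the invertibility assumption. Elsewhere it follows from uniqueness and compactness. Combining it with the case $\bar\kappa=0$ of \eqref{eq:shift} gives
\[
\cB_0(\tilde Q)-\cB_0(Q^*)\le-c\|\tilde Q-Q^*\|^2+C\varrho(\tilde Q)^2\qquad\text{for all }\tilde Q\in\psd .
\]
Take $\tilde Q=Q^*+tV$, for which $H_{\tilde Q}=H$. We get
\[
\omega(H)-\tfrac{t^2}4\fa(V)\le-ct^2\|V\|^2+C\big(\|Q-q(H)\|+(1-t)\|V\|\big)^2 .
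\]
This proves the lemma for $t\ge t_0$, where $t_0<1$ is a suitable constant.

For $t\le t_0$, put $W=q(H)-Q^*$ and $\chi=\omega(H)-\frac t2W\cdot\cA(V)$. Inequality \eqref{eq:global} at $\tilde Q$ reads $\chi+\frac14\fa(W)\le0$. Since $H^*\succ0$ and $W$ is bounded, $H^*+\varepsilon W\in\psd$ for a small constant $\varepsilon>0$. As $\nabla\omega(H)=W/2$, convexity gives
\[
\chi+\tfrac\varepsilon2\|W\|^2\le\omega(H^*+\varepsilon W)\le C\varepsilon^2\|W\|^2 .
\]
Hence $\chi\le-c\|W\|^2$. Averaging the two bounds on $\chi$ with weights $t$ and $1-t$ yields
\[
\omega(H)-\tfrac t4\fa(V)+\tfrac t4\fa(V-W)=\chi+\tfrac t4\fa(W)\le-c(1-t_0)\|W\|^2 .
\]
Since $V-W=Q-q(H)$, the lemma follows.
\end{proof}

We may assume that $\delta$ is below any fixed positive constant, since otherwise both claims are trivial. Let $s=\frac12\min\{1,\lambda_{\min}(S)\}$. Fix $D_0\in\mathbb S$ with $\|D_0\|\le s/2$. For $|u|\le s/2$, put $D=D_0+uI$, so that $S+D\succeq sI$. For $t\in(0,1]$, define
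\begin{align*}
\Gamma(\lambda,t,u)&=\Lambda\big(\lambda,\,t/\lambda,\,S+D+(1-t)\cA(Q^*)\big),\\
m(t,u)&=\psi(H^*)+\tfrac12D\cdot Q^*-\tfrac t4\fa(Q^*)-\tfrac t{12}\Theta(H^*).
\end{align*}
The function $\Gamma$ extends continuously to $t=0$, with value $\lambda\psi(H^*+D)$.

Apply Lemma~\ref{lem:deriv}. With $V=\bar Q-Q^*$, the random matrix there is $H=H^*+D+t\cA(V)$. We obtain
\begin{align*}
\partial_\lambda\Gamma-m&\le\E\big[\omega(H)-\tfrac t4\fa(V)-\tfrac t{12}\big(\Theta(H)-\Theta(H^*)\big)\big]+C\cE,\\
\lambda^{-1}\partial_t\Gamma-\partial_tm&\le\E\big[\tfrac14\fa(V)-\tfrac1{12}\big(\Theta(H)-\Theta(H^*)\big)\big]+C\cE .
\end{align*}
We have $|\Theta(H)-\Theta(H^*)|\le C\bar\kappa(\|V\|+\|D\|)$. Removing $D$ from $H$ changes $\omega(H)$ by at most $C\|D\|(\|V\|+\|D\|)$, and changes $q(H)$ by at most $C\|D\|$. So Lemma~\ref{lem:growth}, \eqref{eq:fp} and Young's inequality give constants $c_1,C_1>0$ such that
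\begin{align*}
\partial_\lambda\Gamma-m&\le-c_1\E\|V\|^2+C(\|D\|^2+\cE),\\
\lambda^{-1}\partial_t\Gamma-\partial_tm&\le C_1\E\|V\|^2+C(\|D\|^2+\cE).
\end{align*}

We now increase $\lambda$ and $t$ together, at rates that make the terms in $\E\|V\|^2$ cancel. Put
\[
\lambda(t)=ne^{-(1-t)C_1/c_1},\qquad h(t,u)=\Gamma(\lambda(t),t,u)-\lambda(t)m(t,u).
\]
Since $cn\le\lambda(t)\le n$ and $\delta$ is small, Lemma~\ref{lem:deriv} applies along this path. Also $\partial_u^2h=\partial_u^2\Gamma\ge0$. Therefore
\begin{equation}\label{eq:parabolic}
\partial_th\le C_2n\big(\|D_0\|^2+u^2+\delta^2\big)+\frac{C_2}n\,\partial_u^2h .
\end{equation}
Moreover, $h(0,u)=\lambda(0)\omega(H^*+D)\le Cn(\|D_0\|^2+u^2)$, and $h\le Cn$ everywhere. For a large constant $C_3\ge C_2$, the function
\[
\bar h(t,u)=C_3(1+t)n\big(\|D_0\|^2+u^2+\delta^2\big)+5C_2C_3t
\]
is thus at least $h$ on $t=0$ and on $|u|=s/2$. At a positive maximum of $h-\bar h$, we would have $\partial_th\ge\partial_t\bar h$ and $\partial_u^2h\le\partial_u^2\bar h\le4C_3n$. This contradicts \eqref{eq:parabolic}. Hence $h(1,0)\le\bar h(1,0)$. Using \eqref{eq:depoisson} and $n\delta^2\ge1$, we conclude that
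\begin{equation}\label{eq:quad}
\tfrac1n\Lambda_n(1/n,S+D_0)\le\cP(Q^*)+\tfrac12D_0\cdot Q^*+C\big(\|D_0\|^2+\delta^2\big).
\end{equation}

Lemma~\ref{lem:tangent} gives $\frac1n\Lambda_n(1/n,S)\ge\cP(Q^*)-C\delta^2$. Together with \eqref{eq:quad} at $D_0=0$, \eqref{eq:dict} and \eqref{eq:IL}, this proves Theorem~\ref{thm:regular}.

The function $\frac1n\Lambda_n(1/n,\cdot)$ is convex, with gradient $\frac12(I-\MMSE(\bX\mid\uY,\uG))$ at $S$. Subtracting the lower bound at $S$ from \eqref{eq:quad} therefore gives
\[
\big(U^*-\MMSE(\bX\mid\uY,\uG)\big)\cdot D_0\le C\big(\|D_0\|^2+\delta^2\big).
\]
Maximizing over $\|D_0\|=\delta$ proves Theorem~\ref{thm:mmse}(a).\qed

\subsection{Proof of Theorems~\ref{thm:coex} and~\ref{thm:mmse}(b)}

The upper bound in Theorem~\ref{thm:coex} follows from Theorem~\ref{thm:main}. For the lower bound, we first bound the curvature of $i_n$. Choose $s>0$ such that all matrices near $S$ dominate $sI$, and split off the channel $y=\sqrt s\,\bX+\xi$ as in Lemma~\ref{lem:thermal}. We have $0\preceq\fC\preceq\av{xx^T}$, and $\bX$ is a posterior sample given the data. Gaussian integration by parts and \eqref{eq:filter} therefore give
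\[
\E\|\fC\|^2\le\E[\bX^T\fC\bX]=s^{-1/2}\,\E[(\bX\cdot\xi)(\bX\cdot\bar x)]\le Cn^{3/2}.
\]
By \eqref{eq:hess}, the Hessian of $i_n$ is $O(\sqrt n)$ near $S$.

Take distinct $U_1,U_2\in\cU^*$ and put $D=U_2-U_1$. Theorem~\ref{thm:main} gives $i_n\le\Phi+C/n$. Apply \eqref{eq:super} with $U_1$ at $S+uD$ and with $U_2$ at $S-uD$. For small $u>0$ we get
\[
2i_n(S)\le i_n(S+uD)+i_n(S-uD)+C\sqrt n\,u^2\le2\Phi(S)-\frac u2\|D\|^2+C\sqrt n\,u^2+\frac Cn .
\]
Choosing $u=c/\sqrt n$ with $c$ small proves Theorem~\ref{thm:coex}.

For Theorem~\ref{thm:mmse}(b), put $\varepsilon=\bar d^{-1/2}$. Then $\kappa_\ell/\varepsilon\to c_\ell^{-1/2}$ and $\delta^2+n^{-1/2}=o(\varepsilon)$. So Theorem~\ref{thm:main} gives $i_n=\min_\cU(\cG+\rho^2)+o(\varepsilon)$, uniformly in $S$. For fixed $D\in\mathbb S$, replacing $S$ by $S+\varepsilon D$ changes $(\cG+\rho^2)(U)$ by
\[
\tfrac\varepsilon2\,U\cdot D+O\big(\varepsilon\rho(U)+\varepsilon^2\big).
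\]
As in Section~\ref{sec:cor}, the minimizers approach $\cU^*$, where $\rho$ vanishes. Hence
\[
\frac{i_n(S+\varepsilon D)-\Phi(S)}\varepsilon\longrightarrow\min_{U\in\cU^*}\Big\{\tfrac12U\cdot D+\sum_\ell c_\ell^{-1/2}\cT_\ell(U)\Big\}.
\]
The left side is concave in $D$, and its gradient at $D=0$ is $\frac12\MMSE(\bX\mid\uY,\uG)$. The right side is a minimum of affine functions over a compact set, and at $D=0$ its unique minimizer is $U^\circ$. It is therefore differentiable there, with gradient $\frac12U^\circ$. When concave functions converge pointwise, their gradients converge wherever the limit is differentiable. This proves the claim.\qed

\end{document}
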